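# A Sharp Gradient Inequality for Bound Constrained Reformulations of Row Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedlander, Martínez and Santos reformulated the horizontal linear complementarity problem (HLCP) as the minimization of $f=\rho\|Qx+Rz-b\|^2+(x^Tz)^p$, $p>1$, on the nonnegative orthant, and gave conditions under which stationary points are solutions. We strengthen their theorem to an inequality that also applies at nonstationary points. If the HLCP is feasible and $(Q,R)$ is row sufficient, then
$$f^{\,1-1/(2p)}\le C\,(1+\|(x,z)\|)^{(2p-1)/(p-1)}\,\chi$$
on each sublevel set, where $\chi$ is a projected gradient measure and $C$ depends on the data and the level. Both exponents are optimal. We also prove that a class of line search methods, including the projected gradient method, converges to a stationary point for every HLCP and every starting point. For row sufficient pairs the limit is a solution or certifies infeasibility. In that case the error in $f$ after $k$ iterations is $O(k^{-p/(p-1)})$ when $p\ge2$, and it decreases linearly when a Fischer–Burmeister term replaces $(x^Tz)^p$. No boundedness, strict feasibility or strict complementarity is assumed.

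**Key words:** Horizontal linear complementarity problem, bound constrained minimization, row sufficiency, Łojasiewicz inequality, global convergence, linear convergence.

**AMS Subject Classifications.** 65K05, 90C26, 90C33

## 1. Introduction

Let $Q,R\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The horizontal linear complementarity problem (HLCP) asks for $x,z\in\mathbb R^n$ with
$$Qx+Rz=b,\qquad x^Tz=0,\qquad x,z\ge0. \tag{1}$$
The classical linear complementarity problem is the case $m=n$, $R=-I$. We write $A=(Q,R)$, $w=(x,z)$, $\Omega=\mathbb R^{2n}_+$ and $r=r(w)=Aw-b$. The problem is *feasible* if $r(w)=0$ for some $w\in\Omega$.

For $m=n$, Friedlander, Martínez and Santos [11] proposed to solve (1) through the problem
$$\text{Minimize } f(w)=\rho\|Aw-b\|^2+\Phi(w)\quad\text{subject to } w\in\Omega, \tag{2}$$
where $\rho>0$ and
$$\Phi(w)=(x^Tz)^p,\qquad p>1. \tag{3}$$
Their main theorem says that, if (1) is feasible, every stationary point of (2) that does not solve (1) satisfies
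$$r\ne0,\qquad x^Tz>0,\qquad r^TRQ^Tr>0. \tag{4}$$
On this basis they conjectured that local methods applied to (2) solve complementarity problems efficiently.

Results of this kind were later obtained for more general linear problems [3], [9], [21] and for other merit functions [2], [20]. The natural matrix condition in this theory is row sufficiency [7], [13]. The pair $(Q,R)$ is *row sufficient* if, for every $y\in\mathbb R^m$,
$$(Q^Ty)_i(R^Ty)_i\ge0\ \text{ for all } i\quad\Longrightarrow\quad (Q^Ty)_i(R^Ty)_i=0\ \text{ for all } i. \tag{5}$$
This holds, for example, when $RQ^T$ is negative semidefinite. We claim no novelty for the fact that (5) excludes spurious stationary points.

These theorems concern exact stationary points, whereas an algorithm produces approximate ones. Since $f$ need not be coercive, the iterates might have no limit point, and an asymptotically stationary sequence need not be minimizing. Such difficulties are studied in [12] for merit functions and in [15] for general nonconvex functions. Andreani and Martínez [4] obtain bounded iterates by compactifying the problem. Arguments based on the Łojasiewicz inequality [1], [5] give convergence only after divergence to infinity has been excluded.

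Linear convergence is known for projection methods on monotone affine problems [22]. It is also known for feasible descent methods in quadratic programming [18], which here would require subproblems over $\{w\in\Omega:Aw=b\}$. These are the subproblems that (2) was designed to avoid. The recent method of [23] projects onto the complementarity set instead. Its convergence results assume bounded iterates or level sets, or a condition of $P$-matrix type.

We study (2) with the term (3), and also with the term
$$\Phi(w)=\sum_{i=1}^n\Big(x_i+z_i-\sqrt{x_i^2+z_i^2}\Big)^2, \tag{6}$$
built from the Fischer–Burmeister function [10]. We obtain three results that, to our knowledge, are new.

* On each sublevel set, the error in $f$ is bounded in terms of a stationarity measure and $\|w\|$, with optimal exponents. For arbitrary pairs the bound holds wherever (4) fails, so it contains the theorem of [11]. For row sufficient pairs it holds on the whole sublevel set.
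* For arbitrary $Q,R,b$, a Łojasiewicz inequality holds uniformly on $\Omega$ just above every level of $f$. Consequently, the line search methods defined in Section 3 always converge.
* For row sufficient pairs, these methods converge linearly with the term (6), even to degenerate or nonisolated solutions. With the term (3) and $p\ge2$, we find their exact worst-case order of convergence.

Section 2 contains the inequalities. Section 3 applies them to descent methods, and Section 4 discusses the scope of the results.

## 2. Main Results

The Karush–Kuhn–Tucker conditions of (2) can be written as $\min\{w,\nabla f(w)\}=0$, componentwise. For $w\in\Omega$, let $I(w)=\{j: w_j<\partial_jf(w)\}$, and define $\chi=\chi(w)\ge0$ by
$$\chi^2=\nabla f^T\min\{w,\nabla f\}=\sum_{j\in I(w)}w_j\,\partial_jf+\sum_{j\notin I(w)}(\partial_jf)^2. \tag{7}$$
Thus $\chi^2$ is the first-order decrease along a unit projected gradient step. A similar measure is used in [16]. The function $\chi$ is continuous and vanishes exactly at the stationary points. Moreover $\chi\le\|\nabla f\|$, and
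$$w_j\le\chi\quad(j\in I(w)),\qquad |\partial_jf|\le\chi\quad(j\notin I(w)). \tag{8}$$

Let $\bar r$ be the element of least norm of the closed convex set $A\Omega-b$. Then $\bar r^T(r-\bar r)\ge0$ on $\Omega$, and the *error*
$$e(w)=f(w)-\rho\|\bar r\|^2=\rho\|r-\bar r\|^2+2\rho\,\bar r^T(r-\bar r)+\Phi(w) \tag{9}$$
is a sum of three nonnegative terms. For a feasible problem, $\bar r=0$ and $e=f$.

Suppose that $\bar w\in\Omega$ and $r(\bar w)=\bar r$, and put $\Delta=w-\bar w$. Since $\Delta\le w$, (7) gives $\nabla f^T\Delta\le\chi^2+\chi\|\Delta\|$. Also $\nabla f^T\Delta=2\rho r^T(r-\bar r)+\nabla\Phi^T\Delta$, and $2\rho r^T(r-\bar r)\ge e-\Phi$ by (9). Hence, with all functions evaluated at $w$,
$$e+\big(\nabla\Phi^T\Delta-\Phi\big)\le\chi^2+\chi\|\Delta\|. \tag{10}$$

We attach three numbers to each of the two terms:

| $\Phi$ | $\nu$ | $\theta=1-1/\nu$ | $\lambda$ |
|---|---|---|---|
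| (3) | $2p$ | $1-1/(2p)$ | $(2p-1)/(p-1)$ |
| (6) | $2$ | $1/2$ | $2$ |

Let $\mu_i=\min\{x_i,z_i\}$. The partial derivatives of (3) are
$$\Phi_{x_i}=tz_i,\qquad\Phi_{z_i}=tx_i,\qquad\text{where } t=p(x^Tz)^{p-1}. \tag{11}$$
For (6), put $s_i=(x_i^2+z_i^2)^{1/2}$ and $\phi_i=x_i+z_i-s_i$. Then
$$\Phi_{x_i}=2\phi_i(1-x_i/s_i),\qquad \Phi_{z_i}=2\phi_i(1-z_i/s_i), \tag{12}$$
and both are zero when $s_i=0$. The identities $\phi_i(x_i+z_i+s_i)=2x_iz_i$ and $\phi_i^2=2(s_i-x_i)(s_i-z_i)$ give
$$\mu_i/2\le\phi_i\le\mu_i,\qquad s_i^2\,\Phi_{x_i}\Phi_{z_i}=2\phi_i^4. \tag{13}$$
Both terms therefore have the following properties on $\Omega$.

(F1) $\nabla\Phi\ge0$, $\ \nabla\Phi^Tw=\nu\Phi$, and $\mu_i\le2\Phi^{1/\nu}$.

(F2) If $z_i\le x_i$, then $z_i\Phi_{z_i}\ge x_i\Phi_{x_i}$, and symmetrically. Indeed, the difference is $0$ for (3), and it is $2\phi_i^2(x_i-z_i)/s_i$ for (6) when $s_i>0$.

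(F3) On each sublevel set of $f$, we have $\Phi_{x_i}=O(z_i)$ and $\Phi_{z_i}=O(x_i)$ uniformly.

We also use Hoffman's bound [14]. It says that the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system. The constant depends only on the matrix of the system.

**THEOREM 1.** *Let $Q,R,b$ be arbitrary, and let $\Phi$ be given by (3) or (6).*

*(a) There are $\delta,C>0$ such that*
$$e(w)^\theta\le C\chi(w)\qquad\text{for all } w\in\Omega\text{ with } e(w)\le\delta. \tag{14}$$

*(b) For every $\bar f>0$ there is $C>0$ such that*
$$e(w)^\theta\le C\,(1+\|w\|)^\lambda\,\chi(w) \tag{15}$$
*whenever $w\in\Omega$, $f(w)\le\bar f$, and at least one of the following holds:*

*(i) $x^Tz=0$;*

*(ii) $r^TRQ^Tr\le0$;*

*(iii) the pair $(Q,R)$ is row sufficient.*

*Proof.* Both parts are proved by contradiction along a sequence $w=w^k$. We omit the index $k$. The constants in $O(\cdot)$ do not depend on it.

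(a) Suppose that $0<e\to0$ and $\chi=o(e^\theta)$. Put $\tau=e^{1/\nu}$. By (9), (F1) and $\nu\ge2$,
$$\|r-\bar r\|=O(\tau),\qquad \mu_i=O(\tau)\quad\text{for all } i.$$
Pass to a subsequence on which every ratio $w_j/\tau$ converges in $[0,\infty]$. Let $Z$ be the set of indices for which the limit is finite. For large $k$, each $\mu_i$ is attained at a coordinate that belongs to $Z$.

Let $\Omega_Z$ be the face of $\Omega$ on which the coordinates in $Z$ vanish. Setting these coordinates of $w$ to zero gives a point $\hat w\in\Omega_Z$ with
$$\|w-\hat w\|=O(\tau),\qquad A\hat w=b+\bar r+O(\tau).$$
The cone $A\Omega_Z$ is closed, so it contains $b+\bar r$. By Hoffman's bound there are points $\bar w=\bar w^k\in\Omega_Z$ such that $r(\bar w)=\bar r$ and $\Delta=w-\bar w=O(\tau)$.

We have $\Delta_j=w_j$ for $j\in Z$, and $\Delta_j=o(w_j)$ for $j\notin Z$. The numbers $w_j\partial_j\Phi$ are nonnegative and add up to $\nu\Phi$. By (F2), those with $j\in Z$ account for at least half of this sum. Since $\Phi\le e$, it follows that
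$$\nabla\Phi^T\Delta\ge\frac\nu2\,\Phi-o(1)\,\Phi\ge\Phi-o(e).$$
Now (10), together with $2\theta\ge1$ and $\theta+1/\nu=1$, gives
$$e-o(e)\le\chi^2+O(\chi\tau)=o(e^{2\theta})+o(e^{\theta+1/\nu})=o(e).$$
This contradiction proves (a).

(b) Suppose that the points $w=w^k$ satisfy the hypotheses and violate (15) with $C=k$. Since $e\le\bar f$,
$$(1+\|w\|)^\lambda\chi\to0. \tag{16}$$
By part (a), $e>\delta$ for large $k$. We will show that, nevertheless, $e\to0$.

*Step 1.* We claim that there is a constant $C_1$ such that, for every $k$ and $i$,
$$\mu_i\le\chi\qquad\text{or}\qquad\Phi_{x_i}\Phi_{z_i}\le C_1\chi. \tag{17}$$
This is obvious under (i). For the other cases, consider
$$(u,v)=2\rho\,(Q^Tr,R^Tr)=\nabla f-\nabla\Phi,$$
which is bounded because $f\le\bar f$. Using (8) and (F3), we construct $(\hat u,\hat v)=(u,v)+O(\chi)$ with $\hat u_i\hat v_i\ge0$ for all $i$.

* If neither of the coordinates $x_i,z_i$ belongs to $I(w)$, take $(\hat u_i,\hat v_i)=-(\Phi_{x_i},\Phi_{z_i})$.
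* If only $x_i$ belongs to $I(w)$, then $x_i\le\chi$, so $v_i=\partial_{z_i}f-\Phi_{z_i}=O(\chi)$. Take $(\hat u_i,\hat v_i)=(u_i,0)$. The case of $z_i$ is symmetric.
* If both belong to $I(w)$, then $x_i,z_i\le\chi$, $u_i\ge-\Phi_{x_i}$ and $v_i\ge-\Phi_{z_i}$. Hence the negative parts of $u_i,v_i$ are $O(\chi)$. Let $\hat u_i,\hat v_i$ be their positive parts.

In the last two cases $\mu_i\le\chi$. In the first case $\Phi_{x_i}\Phi_{z_i}\le\hat u^T\hat v$. So it suffices to prove that $\hat u^T\hat v=O(\chi)$.

Under (ii), $u^Tv=4\rho^2r^TRQ^Tr\le0$, and the estimate follows from $0\le\hat u^T\hat v=u^Tv+O(\chi)$.

Under (iii), choose signs $\pi_i\in\{-1,1\}$ with $\pi_i\hat u_i\ge0$ and $\pi_i\hat v_i\ge0$. The vector $2\rho r$ violates the system
$$\pi_i(Q^Ty)_i\ge0,\qquad\pi_i(R^Ty)_i\ge0,\qquad i=1,\dots,n,$$
by $O(\chi)$. There are finitely many such systems, and $y=0$ solves all of them. So Hoffman's bound gives a solution $y=2\rho r+O(\chi)$. By (5), $(Q^Ty)^T(R^Ty)=0$, and again $\hat u^T\hat v=O(\chi)$. This proves (17).

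*Step 2.* We claim that $\nabla\Phi\to0$. For (6), it follows from (13) and (17) that $\phi_i\le\chi$ or $2\phi_i^4\le C_1\chi\|w\|^2$. Thus $\phi_i\to0$ by (16), and (12) gives the claim.

For (3), put $g=x^Tz$. If $g=0$, then $\nabla\Phi=0$. Otherwise, (11) and (17) give $g\le n\chi\|w\|+nC_1\chi/t^2$. Therefore
$$g\le2n\chi\|w\|\qquad\text{or}\qquad p^2g^{2p-1}\le2nC_1\chi.$$
Accordingly, $\|\nabla\Phi\|=pg^{p-1}\|w\|$ is
$$O\Big(\big(\chi\|w\|^{p/(p-1)}\big)^{p-1}\Big)\qquad\text{or}\qquad O\big(\chi^{1/\lambda}\|w\|\big).$$
Both bounds tend to zero by (16), because $p/(p-1)<\lambda$.

*Step 3.* Fix one point $\bar w\in\Omega$ with $r(\bar w)=\bar r$. By (10) and (F1),
$$e+(\nu-1)\Phi\le\chi^2+\chi\|w-\bar w\|+\nabla\Phi^T\bar w.$$
The right-hand side tends to zero by (16) and Step 2. This contradicts $e>\delta$. QED

**COROLLARY 1.** *Let $\Phi$ be given by (3) or (6), and let $w$ be a stationary point for which (i), (ii) or (iii) holds. Then $e(w)=0$. If the HLCP is feasible, $w$ solves it. Otherwise $A^Tr\ge0$ and $b^Tr<0$, so that $r$ certifies infeasibility.*

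*Proof.* By (15), $e(w)=0$. So $x^Tz=0$ and $r=\bar r$ by (9). The inequality $\bar r^T(Aw'-b-\bar r)\ge0$, valid for all $w'\in\Omega$, gives $A^T\bar r\ge0$ and $b^T\bar r\le-\|\bar r\|^2$. QED

In particular, a stationary point that does not solve a feasible HLCP violates (i) and (ii), and so satisfies (4). This is the theorem of [11]. We show next that Theorem 1 is sharp.

**PROPOSITION 1.** *For each of the terms (3) and (6), statements (a) and (b) below hold already among solvable problems with $m=n=1$ and $RQ^T\le0$.*

*(a) The exponent $\theta$ cannot be decreased in (14) or (15), whatever the value of $\lambda$.*

*(b) The exponent $\lambda$ cannot be decreased in (15), whatever the value of $\theta$.*

*(c) For the term (3), if $(Q,R)$ is not row sufficient, then for some $b$, not necessarily feasible, there is a stationary point with $e>0$.*

*Proof.* (a) Take $Q=1$, $R=-1$, $b=0$ and $w=(\tau,\tau)$ with $\tau\downarrow0$. Then $e=\Phi(1,1)\tau^\nu$, while $\chi\le\|\nabla f\|=O(\tau^{\nu-1})$.

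(b) Take $Q=0$, $R=1$, $b=1$, which is example (5) of [11]. For $x>0$, let $z$ minimize $f(x,\cdot)$ on $[0,1]$. Then $0<z<1$, $f<\rho$ and $\partial_zf=0$. Hence $\chi\le\Phi_x$. Let $x\to\infty$.

For (3) we have $px^pz^{p-1}=2\rho(1-z)$, so $z=O(x^{-p/(p-1)})$ and
$$f=\rho(1-z)\Big(1-z+\frac{2z}p\Big)\to\rho,\qquad\Phi_x=\frac{2\rho(1-z)z}{x}=O(x^{-\lambda}). \tag{18}$$
For (6), $\Phi(x,\zeta)\to\zeta^2$ uniformly for $\zeta\in[0,1]$, so $f\to\rho/(1+\rho)$. Moreover,
$$\Phi_x=\frac{2\phi_1z^2}{s_1(s_1+x)}\le x^{-2}.$$
In both cases $e=f$ has a positive limit, while $(1+\|w\|)^{\lambda'}\chi\to0$ for every $\lambda'<\lambda$.

(c) We adapt a construction from [7]. Take $y$ violating (5). After changing its sign if necessary, $(Q^Ty)_i$ and $(R^Ty)_i$ are both negative for some $i$. Put $x=(-R^Ty)_+$ and $z=(-Q^Ty)_+$, so that $x^Tz>0$. With $t$ as in (11), let $b=Aw-ty/(2\rho)$. Then
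$$\nabla f=t\big((Q^Ty)_+,(R^Ty)_+\big)\ge0.$$
Since $(Q^Ty)_j$ and $(R^Ty)_j$ never have opposite signs, $w^T\nabla f=0$. So $w$ is stationary, and $e\ge\Phi>0$. QED

By (18), even a monotone problem can have asymptotically stationary sequences that are not minimizing. That sequence, however, approaches its limiting value from below, whereas a descent method approaches its limiting value from above. The next theorem exploits this asymmetry.

We call a set or function *definable* if it is definable in the real field expanded by the restricted analytic functions and all real powers. Semialgebraic functions are definable, and so is (3) for every $p>1$. This structure is o-minimal and polynomially bounded [19], which has the following consequences (see [8], Section 4).

(D1) Derivatives and partial infima of definable functions are definable. A definable family of nonempty sets has a definable selection.

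(D2) A definable function $\psi$ on $(0,\delta)$ is $C^1$ and monotone near $0$. Either it vanishes near $0$, or $\psi(\varepsilon)=(a+o(1))\varepsilon^\beta$ with $a\ne0$ and $\beta\in\mathbb R$.

In the second case of (D2), the definable function $\varepsilon\psi'/\psi$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, applied to $\log|\psi|/\log\varepsilon$, this limit is $\beta$. So, in both cases,
$$\varepsilon\,\psi'(\varepsilon)=O(|\psi(\varepsilon)|)\qquad\text{as }\varepsilon\downarrow0. \tag{19}$$

**THEOREM 2.** *Let $Q,R,b$ be arbitrary. Let $\Phi$ be any definable $C^1$ function with $\Phi\ge0$ and $\nabla\Phi\ge0$ on $\Omega$, for instance (3) or (6). For every $c\in\mathbb R$ there are $\delta,C>0$ and $\vartheta\in(0,1)$ such that*
$$(f(w)-c)^\vartheta\le C\chi(w)\qquad\text{for all } w\in\Omega\text{ with } c<f(w)<c+\delta. \tag{20}$$

*Proof.* We argue along a definable curve, as Kurdyka [17] does on bounded sets. The additional point is the treatment of the coordinates that tend to infinity.

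The set $f(\Omega)$ is an interval. We may assume that it contains $c+\varepsilon$ for all small $\varepsilon>0$, since otherwise (20) is vacuous for small $\delta$. The function
$$\psi(\varepsilon)=\inf\{\chi(w): w\in\Omega,\ f(w)=c+\varepsilon\}$$
is definable. If it is nonzero near $0$ and its exponent in (D2) satisfies $\beta<1$, then (20) holds with $\vartheta=\max\{\beta,1/2\}$. Otherwise $\psi(\varepsilon)=O(\varepsilon)$, and (D1) gives a definable curve $w=w(\varepsilon)\in\Omega$ with
$$f(w)=c+\varepsilon,\qquad\chi(w)<\psi(\varepsilon)+\varepsilon=O(\varepsilon).$$
We show that no such curve exists.

By (D2), for small $\varepsilon$ the curve is $C^1$ and the set $I=I(w(\varepsilon))$ is constant. Each coordinate either is bounded or tends to $+\infty$ as $\varepsilon\downarrow0$. Let $B$ be the set of coordinates of the second kind. Consider the linear map
$$Tw=\big(Aw,\,(w_j)_{j\notin B}\big),$$
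and let $\xi(\varepsilon)$ be the orthogonal projection of $w(\varepsilon)$ onto $\ker T$.

Since $\Phi\ge0$, the residual is bounded along the curve. Hence $T(w-\xi)=Tw$ is bounded. As $T$ is injective on $(\ker T)^\perp$, the curve $w-\xi$ is bounded, and so it has a limit $\zeta$. Thus
$$w=\xi+\zeta+\eta,\qquad\eta(\varepsilon)\to0,$$
where $\xi$ and $\eta$ are definable.

For $j\notin B$ we have $\xi_j=0$. For $j\in B$ we have $\xi_j\to+\infty$ as $\varepsilon\downarrow0$. By (D2), $\xi'\le0$ for small $\varepsilon$. Since $A\xi'=0$,
$$\nabla f^T\xi'=\nabla\Phi^T\xi'\le0.$$
For $j\in I$, (8) gives $w_j\to0$. Hence $j\notin B$, $\zeta_j=0$ and $\eta_j=w_j$.

Differentiating $f(w(\varepsilon))=c+\varepsilon$, and using (19) and then (7), we obtain
$$\varepsilon=\varepsilon\,\nabla f^Tw'\le\varepsilon\,\nabla f^T\eta'=O\Big(\sum_j|\partial_jf|\,|\eta_j|\Big)=O\big(\chi^2+\chi\|\eta\|\big)=o(\varepsilon).$$
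This is a contradiction. QED

**REMARKS.** Inequality (20) has no counterpart below the level $c$. Indeed, along (18) we have $f\to\rho$ and $\chi=o(\rho-f)$.

Theorem 2 does not use the pairing of $x$ with $z$. It therefore allows additional nonnegative variables. It also covers the natural merit function of [2], [20], in which $\Phi=\sum_i(x_iz_i)^2$.

## 3. Descent Methods

### 3.1. The algorithm

**ALGORITHM 1.** Fix $\gamma\in(0,1]$, $\sigma\in(0,1)$ and $w^0\in\Omega$. Given $w=w^k$, set $w^{k+1}=w$ if $\chi(w)=0$. Otherwise, for $\alpha=1,\frac12,\frac14,\dots$, choose $d$ such that
$$w+d\in\Omega,\qquad-\nabla f(w)^Td\ge\gamma\max\big\{\alpha\chi(w)^2,\ \|d\|^2/\alpha\big\}, \tag{21}$$
until $f(w+d)\le f(w)+\sigma\nabla f(w)^Td$. Then set $\alpha_k=\alpha$ and $w^{k+1}=w+d$.

The projected gradient step
$$d=(w-\alpha\nabla f)_+-w=-\min\{w,\alpha\nabla f\}$$
satisfies (21) with $\gamma=1$, as one checks coordinate by coordinate. It requires only products with $A$ and $A^T$.

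Inexact steps of Newton type are also allowed. Fix $L\ge1$, let $H$ be symmetric with eigenvalues in $[1/L,L]$, and put $q(d)=\nabla f^Td+d^THd/(2\alpha)$. The feasible step $d_c=-(\alpha/L)\min\{w,\nabla f\}$ has $q(d_c)\le-\alpha\chi^2/(2L)$. Hence every feasible $d$ with $q(d)\le q(d_c)$ satisfies (21) with $\gamma=1/(2L)$.

Taking the geometric mean in (21) gives $-\nabla f^Td\ge\gamma\chi\|d\|$. So every accepted step satisfies
$$f(w^k)-f(w^{k+1})\ge\sigma\gamma\max\big\{\alpha_k\chi(w^k)^2,\ \chi(w^k)\|w^{k+1}-w^k\|\big\}. \tag{22}$$

**LEMMA 1.** *Let $\Phi$ be $C^1$, let $W\subset\Omega$ be bounded, and let $\varepsilon>0$. There is $\bar\alpha>0$ such that the line search ends with $\alpha\ge\bar\alpha$ at every $w\in W$ with $\chi(w)\ge\varepsilon$. If $\nabla\Phi$ is locally Lipschitz on $\Omega$, then $\bar\alpha$ can be chosen independently of $\varepsilon$.*

*Proof.* By (21), $\|d\|\le\alpha\|\nabla f(w)\|/\gamma=O(\alpha)$ on $W$. So $W$ and all trial points lie in a compact convex subset of $\Omega$. Let $\omega$ be the modulus of continuity of $\nabla f$ there. If $d$ is rejected, then $\omega(\|d\|)\|d\|>-(1-\sigma)\nabla f^Td$, and hence
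$$\omega(\|d\|)>(1-\sigma)\gamma\max\{\chi(w),\ \|d\|/\alpha\}.$$
When $\chi(w)\ge\varepsilon$, this is impossible for small $\alpha$. If $\omega(s)\le\Lambda s$, it is impossible for all $\alpha\le(1-\sigma)\gamma/\Lambda$. QED

The gradient of (3) is locally Lipschitz when $p\ge2$. The gradient of each summand of (6) is Lipschitz, since it is positively homogeneous of degree one and smooth away from the origin of $\mathbb R^2$.

### 3.2. Convergence

**THEOREM 3.** *Let $Q,R,b$ and $w^0\in\Omega$ be arbitrary, and let $\{w^k\}$ be generated by Algorithm 1.*

*(a) If $\Phi$ is as in Theorem 2, then $\sum_k\|w^{k+1}-w^k\|<\infty$, and $w^k$ converges to a stationary point $w^*$ of (2).*

*(b) Let $\Phi$ be given by (3) or (6). Suppose that $(Q,R)$ is row sufficient, or that (i) or (ii) holds at $w^*$. Then $w^*$ solves the HLCP, or $r(w^*)$ certifies its infeasibility. For (6), there is $\kappa\in(0,1)$ such that*
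$$e(w^{k+1})\le(1-\kappa)\,e(w^k)\ \text{ for large } k,\qquad\|w^k-w^*\|=O\big((1-\kappa)^{k/2}\big).$$
*For (3) with $p\ge2$,*
$$e(w^k)=O\big(k^{-p/(p-1)}\big),\qquad\|w^k-w^*\|=O\big(k^{-1/(2p-2)}\big). \tag{23}$$

*Proof.* With Theorems 1 and 2 available, the argument follows the standard pattern of [1], [5]. If some iterate is stationary, the sequence is eventually constant and Corollary 1 gives all the assertions. So we assume that $\chi(w^k)>0$ for all $k$.

(a) The values $f(w^k)$ decrease strictly to some $c\ge0$. Put $\varepsilon_k=f(w^k)-c$. For large $k$, (20), (22) and the concavity of $s\mapsto s^{1-\vartheta}$ give
$$\sigma\gamma\|w^{k+1}-w^k\|\le C\varepsilon_k^{-\vartheta}(\varepsilon_k-\varepsilon_{k+1})\le\frac C{1-\vartheta}\big(\varepsilon_k^{1-\vartheta}-\varepsilon_{k+1}^{1-\vartheta}\big).$$
By summation, the sequence has finite length and a limit $w^*$, with
$$\|w^k-w^*\|=O(\varepsilon_k^{1-\vartheta}). \tag{24}$$
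If $\chi(w^*)>0$, then Lemma 1 and (22) would eventually give a fixed positive decrease of $f$ at every iteration. This is impossible, because $f\ge0$.

(b) Corollary 1 gives the first assertion and shows that $\varepsilon_k=e(w^k)$. By Theorem 1(a), we may take $\vartheta=\theta$ in (24). By Lemma 1, the numbers $\alpha_k$ are bounded away from zero for (6), and for (3) with $p\ge2$. So (14) and (22) give $\kappa\in(0,1)$ such that, for large $k$,
$$\varepsilon_{k+1}\le\varepsilon_k-\kappa\,\varepsilon_k^{2\theta}. \tag{25}$$
For (6) we have $2\theta=1$, and the linear rates follow from (24) and (25).

For (3), put $\beta=2\theta-1=(p-1)/p$. By the convexity of $s\mapsto s^{-\beta}$,
$$\varepsilon_{k+1}^{-\beta}-\varepsilon_k^{-\beta}\ge\beta\,\varepsilon_k^{-\beta-1}(\varepsilon_k-\varepsilon_{k+1})\ge\beta\kappa.$$
Thus $\varepsilon_k=O(k^{-1/\beta})$, and (24) completes the proof of (23). QED

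**REMARKS.** The orders in (23) are attained. Take $Q=1$, $R=-1$, $b=0$ and $w^0=(\tau_0,\tau_0)$, with $\tau_0>0$ and $p\tau_0^{2p-2}\le1/2$. The projected gradient iterates are $(\tau_k,\tau_k)$, where
$$\tau_k\ge\tau_{k+1}\ge\tau_k\big(1-p\tau_k^{2p-2}\big).$$
So $\tau_k^{-(2p-2)}$ grows at most linearly in $k$, while $e(w^k)=\tau_k^{2p}$.

With the term (6), Theorem 3(b) also applies, for every $b$ and $w^0$, to some pairs that are not row sufficient. By (12), at a stationary point the numbers $(Q^Tr)_i$ and $(R^Tr)_i$ are both negative if $x_iz_i>0$, and both nonnegative otherwise. Let
$$Q=\begin{pmatrix}-1&0\\1&0\end{pmatrix},\qquad R=I.$$
The vector $y=(1,2)$ violates (5). At a stationary point, $(Q^Tr)_2=0$ forces $x_2z_2=0$ and $r_2\ge0$. If $x_1z_1>0$, we would have $r_2<r_1<0$. Hence (i) holds at every stationary point.

### 3.3. Estimates valid from the first iteration

For projected gradient steps, the iterates can be bounded in advance. The next result is similar in spirit to the boundedness theorem for the perceptron [6]. It needs neither definability nor a line search.

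**THEOREM 4.** *There is a constant $\Gamma$, depending only on $A$, with the following property. Let $\Phi$ be $C^1$ with $\nabla\Phi\ge0$ on $\Omega$. Let $w^0\in\Omega$ and $w^{k+1}=(w^k-\alpha_k\nabla f(w^k))_+$, with arbitrary $\alpha_k\ge0$. If $\|Aw^k\|\le D$ for all $k$, then*
$$\|w^k\|^2\le\|w^0\|^2+\Gamma D^2\qquad\text{for all } k.$$

*Proof.* For $B\subseteq\{1,\dots,2n\}$, let
$$K_B=\{\xi\in\Omega: A\xi=0,\ \xi_j=0\text{ for } j\notin B\}.$$
By Hoffman's bound there is $h>0$, depending only on $A$, such that
$$\operatorname{dist}(w,K_B)^2\le h\Big(\|Aw\|^2+\sum_{j\notin B}w_j^2\Big)\qquad\text{for all } B\text{ and all } w\in\Omega. \tag{26}$$
Define $a_{2n}=0$ and $a_{l-1}=(1+h)a_l+h(1+h)D^2$. Put
$$V(w)=\max_B\,\max_{\xi\in K_B}\big(2\xi^Tw-\|\xi\|^2+a_{|B|}\big)=\|w\|^2-\min_B\big(\operatorname{dist}(w,K_B)^2-a_{|B|}\big).$$

Let $w=w^{k+1}$. Among the sets attaining this minimum, choose $B$ of least cardinality $l$. Comparison with the full index set gives
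$$\sum_{j\notin B}w_j^2\le\operatorname{dist}(w,K_B)^2\le hD^2+a_l.$$
If $w_j=0$ for some $j\in B$, then (26) yields
$$\operatorname{dist}(w,K_{B\setminus\{j\}})^2\le h\big(D^2+hD^2+a_l\big)=a_{l-1}-a_l.$$
So $B\setminus\{j\}$ would also attain the minimum, contrary to the choice of $B$.

Therefore $w_j^{k+1}>0$ for all $j\in B$, and the projection does not act on these coordinates. For every $\xi\in K_B$, it follows that
$$\xi^T(w^{k+1}-w^k)=-\alpha_k\,\xi^T\nabla f(w^k)=-\alpha_k\,\xi^T\nabla\Phi(w^k)\le0.$$
Taking the point $\xi\in K_B$ that attains $V(w^{k+1})$, we get $V(w^{k+1})\le V(w^k)$. Consequently,
$$\|w^k\|^2-hD^2\le V(w^k)\le V(w^0)\le\|w^0\|^2+a_0.$$
Since $a_0=\big((1+h)^{2n+1}-1-h\big)D^2$, we may take $\Gamma=(1+h)^{2n+1}$. QED

**COROLLARY 2.** *Let $(Q,R)$ be row sufficient, let $b$ be arbitrary, and let $W\subset\Omega$ be bounded. Apply Algorithm 1 with projected gradient steps. There are $\kappa\in(0,1)$ and $C>0$ such that, for all $w^0\in W$ and all $k\ge0$:*

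*(a) $e(w^{k+1})\le(1-\kappa)\,e(w^k)$ if $\Phi$ is given by (6);*

*(b) $e(w^k)\le C(k+1)^{-p/(p-1)}$ if $\Phi$ is given by (3) with $p\ge2$.*

*Proof.* Choose $\bar f>\sup_Wf$. All iterates satisfy $f(w^k)\le\bar f$, and so $\|Aw^k\|\le\|b\|+(\bar f/\rho)^{1/2}$. By Theorem 4, they lie in one bounded set, independent of $w^0\in W$. Theorem 1(b), Lemma 1 and (22) then give (25) for $\varepsilon_k=e(w^k)$, with the same $\kappa$ for all $k\ge0$ and all $w^0\in W$. The estimates follow as in the proof of Theorem 3. QED

## 4. Final Remarks

For row sufficient pairs, the results give a precise form of the conjecture in [11]. Algorithm 1, applied to (2) with either (3) or (6), converges from every starting point to a solution or to a certificate of infeasibility. With the term (6) the convergence is linear, and projected gradient steps achieve this without factorizations. For arbitrary pairs the iterates still converge, so the only possible failure is convergence to a stationary point that satisfies (4).

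The exponents in Theorem 1 do not depend on the dimension. The constants do depend on the data, and our proofs do not estimate them, so we make no claim of polynomial complexity. For (3) with $1<p<2$, the inequalities and the convergence of the iterates hold, but we have not proved a rate for Algorithm 1.
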